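# Honest grading when voters care about the ranking: a characterization of majority judgment for large juries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter who cares about a candidate's final grade cannot manipulate the median. Jurors, however, usually care about the final ranking. We study jurors who minimize the number of pairs of candidates ranked against their own opinion. In our Bayesian model, the candidates' grade distributions are independent draws from a regular prior, opinions are independent given these distributions, and juries are large and of comparable sizes.

Suppose that each voter grades at most a small constant fraction of the candidates. Under majority judgment, no best response to honest grading is more than one grade away from the truth. Honest grading is an exact, strict equilibrium for three families of priors: those ordered by stochastic dominance, smooth multidimensional models observed on a fine enough scale, and *decisive* priors, which stay away from distributions with equal mass above and below the median grade. With arbitrary voting rights, including complete ballots, the statements on best responses hold with probability exponentially close to one in the number of candidates.

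Conversely, a monotone ranking of grade distributions makes honesty an equilibrium for all decisive priors if and only if it ranks decisive distributions with different majority gauges as majority judgment does. Incentives thus determine both the median and the way its ties are broken. With at least three grades, no monotone ranking makes honesty an equilibrium for all regular priors.

## 1 Introduction

Why should a referee ever write "weak accept"? If she wants a paper to finish above its competitors, the top grade helps it most. If she does not, the bottom grade hurts it most. The same reasoning applies to a citizen grading the projects of a participatory budget. It suggests that a scale of grades collapses to its two ends once voters care about the ranking.

Majority judgment (Balinski and Laraki 2007, 2011) ranks candidates by their median grade and breaks ties with the *majority gauge*. By Moulin (1980), the median is strategy-proof for a voter who wants the final *grade* to be close to hers. Laraki and Varloot (2023) extend this theory to many candidates, each graded by its own jury. For voters who care about the *ranking*, they point to the Gibbard–Satterthwaite theorem and expect only partial resistance to manipulation.

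Their setting allows more, because a voter has not examined most of the candidates. Suppose her grade decides whether $J$ passes a rival $I$ that she has not seen, and that she expects her opinion of $I$ to be distributed like everybody else's. If her opinion of $J$ is $a$, she wants $J$ ahead exactly when $I$ has more grades below $a$ than above $a$. Majority judgment compares close candidates at the threshold of the scale that splits their juries most evenly. An honest grade puts her on the side of that threshold where she wants to be. We show that this argument yields an equilibrium, and that it singles out the rule.

**Main contributions and literature.** All results concern the model of Section 2, with conditionally independent opinions and large juries of comparable sizes. In the first two items each voter grades at most a small constant fraction of the candidates. For other voting rights, the statements on best responses hold outside an event of exponentially small probability.

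- Under majority judgment, for every regular prior, best responses to honest grading are within one grade of the truth (Theorem 3.3).
- Honest grading is a strict equilibrium for decisive priors, for ordered priors, and for smooth models on fine scales (Theorems 3.3 and 3.4). The rule does not depend on the prior.
- Among monotone rankings of grade distributions, honesty for all decisive priors is equivalent to following the majority gauge on decisive distributions (Theorem 4.2).
- No such ranking is honest for all regular priors (Theorem 4.3). The bound of one grade is therefore the best possible.

Our voters' objective is the Kemeny distance, whose incentive properties were first studied by Bossert and Storcken (1992). For this distance, Lederer (2026) proves that no anonymous and unanimous aggregation of rankings is strategy-proof with five or more candidates and an even number of voters. Balinski and Laraki (2011, Chapter 13) rule out strategy-proofness in ranking for grading functions and establish a partial version of it. These results concern dominant strategies, whereas ours concern equilibria.

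Balinski and Laraki (2020) characterize majority judgment by its agreement with majority rule on polarized pairs. Fabre (2021) proposes other ways to break ties between equal medians. To our knowledge, the majority gauge has not previously been derived from incentives.

Reasoning conditionally on being pivotal is standard (Myerson and Weber 1993; Austen-Smith and Banks 1996). Núñez and Laslier (2014) use it to show that adding points is strategically equivalent to approval voting in large single-winner elections. Honest equilibria have been obtained from correlated beliefs (Bhargava, Majumdar and Sen 2015) and by randomizing the rule (Núñez and Pivato 2019). Jackson and Sonnenschein (2007) obtain approximate honesty across many decisions by imposing quotas on reports. Here an existing rule is used unchanged.

**Structure of the paper.** Section 2 gives the notations and the game. Section 3 studies the incentives under majority judgment. Section 4 contains the characterization and the impossibility result. Section 5 discusses extensions. The remaining proofs are in the appendix.

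## 2 Notations

- The **grades** are $0,1,\dots,R$, with $R\ge2$.

- A **merit profile** $F$ is a distribution over grades. Its mass at $a$ is $F[a]$ and its tails are $F_r=\sum_{a\ge r}F[a]$, so $F_0=1$ and $F_{R+1}=0$. We identify $F$ with $(F_1,\dots,F_R)$. We write $F\ge G$ or $F\gg G$ when all these coordinates are weakly or strictly larger. A profile is *interior* if all its masses are positive.

- The **balance** of $F$ at $a$ is the mass below $a$ minus the mass above $a$:
$$h_a(F)=1-F_a-F_{a+1}.$$
It is nondecreasing in $a$, since $h_{a+1}(F)-h_a(F)=F[a]+F[a+1]$.

- A profile is **decisive** if it is interior and none of its balances is zero. The decisive profiles form the disjoint open convex sets
$$U_r=\{F\text{ interior}: h_{r-1}(F)<0<h_r(F)\},\qquad r=1,\dots,R.$$

- A **ranking function** is a complete preorder $\succeq$ on the merit profiles with rational coordinates that is *monotone*: $X\ge Y$ implies $X\succeq Y$, and $X\gg Y$ implies $X\succ Y$. Candidates are ranked by the profiles of the grades they receive, so juries of different sizes are compared in percentages. We set $\sigma(X,Y)=1,0,-1$ when $X\succ Y$, $X\sim Y$, $X\prec Y$.

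- There are $m\ge2$ **candidates**. Voter $i$ grades those in a set $\mathcal C_i$, and the jury of $J$ has size $d_J$. Fix $K\ge1$. These voting rights form a **$d$-allocation** if $d\le d_J\le Kd$ for all $J$. Juries may overlap arbitrarily.

**Definition 2.1 (Majority judgment : MJ).** The *class* of $F$ is $\kappa(F)=\min\{r\ge1:h_r(F)\ge0\}$. Its *gauge* is $\gamma(F)=(\kappa(F),F_{\kappa(F)})$, and gauges are ordered lexicographically. A ranking function is a *majority judgment* if
$$\gamma(X)>\gamma(Y)\ \Longrightarrow\ X\succ Y.\tag{MJ}$$

This is the usual majority gauge in other coordinates. Let $\alpha=\max\{a:F_a>1/2\}$, $p=F_{\alpha+1}$ and $q=1-F_\alpha$. Balinski and Laraki label $F$ by $\alpha^+$ if $p>q$ and by $\alpha^-$ otherwise. They rank the former by $p$ and the latter by $-q$. Since $h_\alpha(F)=q-p$, the gauge is $(\alpha+1,p)$ in the first case and $(\alpha,1-q)$ in the second. The one exception is the point mass at $0$, which is last in both orders. The order of gauges is itself monotone, and our results allow any monotone treatment of equal gauges.

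**Definition 2.2 (Priors).** A distribution $\pi$ over merit profiles is *regular* if:

1. its support is a compact set of interior profiles;
2. each of $F_1,\dots,F_R$ and $h_1(F),\dots,h_{R-1}(F)$ has a density bounded by some constant $L$;
3. $\pi(U_r)>0$ for every $r$.

A regular prior is *decisive* if its support consists of decisive profiles. It is *ordered* if its support is totally ordered by $\ge$. We write $\bar\pi[a]=\int F[a]\,d\pi$.

Condition 3 says that every threshold of the scale is relevant to some candidates.

**Definition 2.3 (The game).** Profiles $F^J$ are drawn independently from $\pi$. Given them, all opinions $u_i(J)\sim F^J$ are independent. Voter $i$ observes only her opinions on $\mathcal C_i$ and submits a grade for each of these candidates. If $X^J$ is the profile of the grades submitted for $J$, her payoff is
$$\sum_{\{I,J\}}\sigma(X^J,X^I)\,\operatorname{sgn}\big(u_i(J)-u_i(I)\big),$$
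where the sum is over all pairs of candidates. She is *honest* if she submits her opinions. Equilibrium means Bayes–Nash equilibrium.

If remaining ties are broken by lot, maximizing this payoff amounts to minimizing the expected number of pairs ranked against her opinion.

Unless stated otherwise, constants depend on $R$, $K$ and $\pi$, but not on $m$ or the allocation. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly over jury sizes in $[d,Kd]$.

## 3 Incentives under majority judgment

### 3.1 The value of one step on the scale

Fix a threshold $r\in\{1,\dots,R\}$ and sizes $n,n'\in[d,Kd]$. The *pivot experiment* draws $F$ and $G$ independently from $\pi$, then $n-1$ grades from $F$ and $n'$ grades from $G$. Let $X^-$ and $X^+$ be the profiles obtained by adding to the first sample a grade $r-1$ or a grade $r$. Let $Y$ be the profile of the second sample. Put
$$\Delta_r=\sigma(X^+,Y)-\sigma(X^-,Y)\in\{0,1,2\},\qquad H_{a,r}(n,n')=n\,\mathbb E\big[\Delta_r\,F[a]\,h_a(G)\big].$$
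Up to a positive factor, $H_{a,r}$ is what a voter with opinion $a$ gains against one unseen rival by giving $r$ rather than $r-1$. The first lemma shows that these numbers govern whole ballots.

**Lemma 3.1 (From pairs to ballots).** Consider a regular prior and a ranking function such that $n\mathbb E\Delta_r=O(1)$ for all $r$. Let all voters other than $i$ be honest in a $d$-allocation. For $J\in\mathcal C_i$ with $u_i(J)=a$, let $\Gamma$ be $d_J\bar\pi[a]$ times her expected gain from giving $J$ the grade $r$ rather than $r-1$, her other grades being arbitrary. Let $\bar H=\sum_{I\ne J}H_{a,r}(d_J,d_I)$.

1. The mean of $\Gamma$ over her opinions of the other candidates is $\bar H+(m-1)\,o(1)$.
2. For every $\delta>0$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$, we have $|\Gamma-\bar H|\le\delta(m-1)$ for all $J$, all $r$ and all choices of her other grades, unless her opinions lie in an exceptional set. This set has probability at most $e^{-cm}/c$, and it is empty if $|\mathcal C_i|\le1+cm$.

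(Proof B.1.)

Under majority judgment a step can matter in two ways. The first is to move $J$ within class $r$. On $U_r$ the balance $h_a$ has the sign
$$s_{a,r}=+1\ \text{ if }a\ge r,\qquad s_{a,r}=-1\ \text{ if }a<r,$$
so this effect rewards honesty. To measure it, let $\nu$ and $\omega$ be the densities of $F_r$ under the measures $\mathbf 1_{U_r}F[a]\,d\pi$ and $\mathbf 1_{U_r}|h_a|\,d\pi$, and set
$$\Lambda_{a,r}=2\int_0^1\nu(x)\,\omega(x)\,dx.$$
The two measures are nonzero and have the same null sets, so $\Lambda_{a,r}>0$.

The second way is to change the class of $J$, which makes it jump over other candidates. For $1\le b\le R-1$ define
$$\mathcal T_b=\{F_{b+1}:F\in\operatorname{supp}\pi,\ h_b(F)=0\},\qquad B_b(t)=\{G:1-G_b\le t,\ G_{b+1}\le t\}.$$
The set $\mathcal T_b$ is compact and contained in $(0,1/2)$. The set $B_b(t)$ describes the candidates that are jumped over. The *imbalance* of $\pi$ at $b$ is
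$$\iota_b=\max_{t\in\mathcal T_b}\Big|\int_{B_b(t)}h_b\,d\pi\Big|.$$
We put $\iota_b=0$ if $\mathcal T_b$ is empty, and $\iota_0=\iota_R=0$. Let $\mu_a$ be the maximum of $F[a]$ on the support of $\pi$.

**Proposition 3.2.** For a majority judgment and a regular prior, $n\mathbb E\Delta_r=O(1)$ and
$$s_{a,r}H_{a,r}(n,n')\ \ge\ \Lambda_{a,r}-\mathbf 1_{\{r\in\{a,a+1\}\}}\,C_0L\,\mu_a\iota_a-o(1).\tag{1}$$
The constant $C_0$ depends only on a lower bound for $F[0]$ and $F[R]$ on the support. If $\pi$ is decisive, it suffices that (MJ) hold for decisive profiles. (Proof B.2.)

### 3.2 Honest grading as an equilibrium

**Theorem 3.3 (Honesty under majority judgment).** Fix a majority judgment and a regular prior. There are $c>0$ and $d_0$ with the following property. In every $d$-allocation with $d\ge d_0$, if the other voters are honest, then with probability at least $1-e^{-cm}/c$ over the opinions of voter $i$:

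**(a)** each of her best responses gives every candidate a grade within one step of her opinion;

**(b)** if the prior is decisive or ordered, or more generally if
$$C_0L\,\mu_a\iota_a<\min(\Lambda_{a,a},\Lambda_{a,a+1})\qquad\text{for }1\le a\le R-1,\tag{2}$$
the honest ballot is her unique best response.

If $|\mathcal C_i|\le1+cm$, these conclusions hold for all her opinions. In case (b), honest grading is therefore a strict equilibrium whenever every voter satisfies this bound.

*Proof.* Call $(a,r)$ *good* if the right side of (1), without the $o(1)$, is positive. Apply Lemma 3.1(2) with $\delta$ less than half of the smallest of these positive values. For large $d$ and outside the exceptional set, $\Gamma$ then has the strict sign $s_{a,r}$ for every good pair, whatever the voter's other grades are.

Let $u_i(J)=a$. If she gives $J$ a grade $r>a$ and $(a,r)$ is good, she strictly gains by lowering it to $r-1$. If she gives a grade $r-1<a$ and $(a,r)$ is good, she strictly gains by raising it to $r$. All pairs with $r\notin\{a,a+1\}$ are good, which proves (a). Under (2) all pairs are good.

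It remains to check that decisive and ordered priors have zero imbalance. For a decisive prior every $\mathcal T_b$ is empty. For an ordered prior, let $t\in\mathcal T_b$ and take $F$ in the support with $F_b=1-t$ and $F_{b+1}=t$. Let $G\in B_b(t)$ be in the support. If $G\ge F$ then $G_{b+1}=t$, and if $G\le F$ then $G_b=1-t$. Both events are null, so $\iota_b=0$. ∎

### 3.3 Fine scales

Ordered priors describe candidates who differ only in quality. We now allow some to be consensual, others divisive, and others to attract a skewed distribution of opinions.

Fix $\varepsilon\in(0,1)$. In an *$\varepsilon$-smooth model*, a candidate is a random pair $(f,\theta)$. Here $f$ is a probability density on $\mathbb R$ with median $0$, and the quality $\theta\in[0,1]$ has a conditional density $g_f$ given $f$. On $[-2,2]$ and $[0,1]$ respectively, $f$ and $g_f$ take values in $[\varepsilon,1/\varepsilon]$ and are $(1/\varepsilon)$-Lipschitz. The law of $f$ is otherwise arbitrary.

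A voter's opinion is the number of thresholds $c_r=r/(R+1)$, $1\le r\le R$, reached by $\theta$ plus a noise drawn from $f$. This defines a prior $\pi_R$ on merit profiles.

**Theorem 3.4 (Fine scales).** For every $\varepsilon$ there is $R_0$ such that, in every $\varepsilon$-smooth model and for every $R\ge R_0$, the prior $\pi_R$ is regular and satisfies (2). Theorem 3.3(b) therefore applies to it. (Proof B.3.)

## 4 Honesty in ranking : HR

### 4.1 The characterization

A voter with opinion $a$ is indifferent between her candidate and an unseen rival with profile $G$ exactly when $h_a(G)=0$. Decisive priors exclude such indifferences, much as a domain of strict preferences does. We require honesty only for these priors.

**Definition 4.1 (Honesty in ranking : HR).** A ranking function satisfies HR if, for every decisive prior, there are $c>0$ and $d_0$ such that honest grading is an equilibrium in every $d$-allocation with $d\ge d_0$ and $|\mathcal C_i|\le1+cm$ for all $i$.

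**Theorem 4.2 (HR characterization).** A ranking function satisfies HR if and only if (MJ) holds for all decisive rational profiles $X$ and $Y$.

If it does not, there is a decisive prior such that, for all large $d$, honest grading fails to be an equilibrium in *every* $d$-allocation. (Proof C.1.)

Thus HR forces a rule to use the median, to break ties with only the larger of the two groups that disagree with the median, and to jump when these groups exchange roles. The average fails HR, as do the typical and usual judgments of Fabre (2021). Inside some $U_r$, each of them lets a tail other than $F_r$ reverse a comparison.

### 4.2 No rule is honest for every prior

**Theorem 4.3.** For every ranking function there is a regular prior such that, for all large $d$, honest grading fails to be an equilibrium in every $d$-allocation. (Proof C.2.)

Theorem 3.3(b) therefore needs some condition on the prior, and no change of ranking function can remove that need.

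## 5 Extensions and conclusion

**Other objectives.** Replace $\operatorname{sgn}(a-b)$ in the payoff by an antisymmetric function $\psi(a,b)$ that is nondecreasing in $a$ and positive for $a>b$. Put $h_a(F)=\sum_b\psi(a,b)F[b]$, and define classes, gauges and decisive priors from these balances. Theorem 4.2 remains true with the same proof. The only arguments specific to the sign function are Lemma A.1 and the treatment of class changes in B.2, and under a decisive prior a typical sample never changes class.

For example, $\psi(a,b)=a-b$ describes a voter who adds up her numerical opinions with weights linear in the ranks. The rule forced by HR compares the rounded-up averages first, and then the shares of grades at or above that value. Even these voters do not make the average honest.

**Limits.** Conditional independence excludes parties and persistent differences in severity. We also assume that opinions lie on the scale and that voters do not abstain. The constants are not explicit, other equilibria may exist, and voters who care only about the winner are not covered.

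**To conclude.** With large juries and conditionally independent opinions, voters who care about the ranking have a reason to use the intermediate grades. On decisive profiles, requiring this of a monotone rule leads to the majority gauge.

## Appendix A. Tools for the proofs

Put $\eta=d^{-1/3}$. In the pivot experiment, let $X$ also denote the profile of $n$ independent draws from $F$. The samples are *typical* if the tails of $X$, $X^-$ and $X^+$ are within $\eta$ of those of $F$, and the tails of $Y$ are within $\eta$ of those of $G$. By Hoeffding's inequality this fails with probability $O(\exp(-d^{1/3}))$, uniformly in $F$ and $G$. Atypical samples therefore contribute $o(1)$ to the expectations below, even after multiplication by $n$.

We use three standard facts.

**(F1)** Given $F$, the profile made of $n-1$ draws and one fixed grade $g$ has density $X[g]/F[g]$ with respect to the law of $X$. This follows from the multinomial formula. Under a regular prior, the density is bounded, and it is $1+O(\eta)$ on typical samples.

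**(F2)** We have $\int_0^1\binom kj x^j(1-x)^{k-j}dx=1/(k+1)$. Hence, if $x$ has a density at most $L$, a $\mathrm{Binomial}(k,x)$ variable takes each value with probability at most $L/(k+1)$.

**(F3)** (Kolmogorov–Rogozin; Rogozin 1961.) If $N$ independent integer variables each have all atoms at most $1-\varepsilon$, then all atoms of their sum are at most $C/\sqrt{N\varepsilon}$, for an absolute constant $C$.

**Lemma A.1.** Let $\pi$ be regular, with $F[0],F[R]\ge\varepsilon$ on its support. For $1\le b\le R-1$ and $n\ge3$, the event $V_b=\{h_b(X^-)=0\}$ satisfies $2n\,\mathbb P(V_b)\le C_0L$, where $C_0$ depends only on $\varepsilon$.

*Proof.* In this proof, constants depend only on $\varepsilon$. Condition on $F$, and let $S$ be the sum of $\operatorname{sgn}(b-u)$ over the $n-1$ draws $u$. The event $V_b$ says that $S$ takes one specified value in $\{-1,0,1\}$. Each summand has mean $h=h_b(F)$ and takes each of the values $\pm1$ with probability at least $\varepsilon$.

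Split the draws into two nearly equal halves. On $V_b$, the sum over one half differs from its mean by at least $((n-1)|h|-1)/2$. By Hoeffding's inequality this has probability at most $Ce^{-nh^2/C}$. Given that half, the other half must have a specified sum, which by (F3) has probability at most $C/\sqrt n$. Thus
$$\mathbb P(V_b\mid F)\le C'n^{-1/2}e^{-nh_b(F)^2/C}.$$
Integrating against the density of $h_b(F)$, which is at most $L$, gives the claim. ∎

## Appendix B. Section 3

### B.1 Proof of Lemma 3.1

Changing the grade of $J$ affects only the pairs $\{I,J\}$. Given the voter's information, the variables attached to different candidates remain independent, and $F^J$ has density $F[a]/\bar\pi[a]$ with respect to $\pi$. Consider the pivot experiment with $n=d_J$ and $n'=d_I$.

If $I\notin\mathcal C_i$, then given $F^I=G$ her opinion of $I$ is independent of the grades of $I$, and $\mathbb E[\operatorname{sgn}(a-u_i(I))\mid G]=h_a(G)$. The pair contributes exactly $H_{a,r}(d_J,d_I)$ to $\Gamma$.

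If $I\in\mathcal C_i$, let $b$ be her opinion of $I$ and $g$ her grade for it. By Bayes' rule and (F1), the pair contributes
$$\operatorname{sgn}(a-b)\;n\,\mathbb E\Big[\Delta_r\,F[a]\,\frac{G[b]}{\bar\pi[b]}\,\frac{Y[g]}{G[g]}\Big].$$
Since $n\mathbb E\Delta_r=O(1)$, replacing the last ratio by $1$ changes this by $o(1)$. Call the resulting number $Z_I(b)$. It does not depend on her grades, it is bounded by a constant, and
$$\sum_b\bar\pi[b]\,Z_I(b)=H_{a,r}(d_J,d_I).$$
Therefore, uniformly in her grades,
$$\Gamma-\bar H=\sum_{I\in\mathcal C_i\setminus\{J\}}\big(Z_I(u_i(I))-H_{a,r}(d_J,d_I)\big)+(m-1)\,o(1).$$
Her opinions of different candidates are independent with law $\bar\pi$. The summands are thus independent, bounded and centered. This gives part 1.

By Hoeffding's inequality, the sum exceeds $\delta(m-1)/2$ in absolute value with probability at most $2e^{-c'm}$, for some $c'>0$. It never does so if $|\mathcal C_i|-1\le cm$ and $c$ is small. A union bound over the at most $mR(R+1)$ triples $(J,a,r)$ gives part 2, after decreasing $c$. ∎

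### B.2 Proof of Proposition 3.2

**Step 1: equal gauges do not matter.** Let $\sigma_0$ compare profiles by their gauges alone, and let $e=\sigma-\sigma_0$. For a bounded function $\chi$, (F1) shows that replacing $\sigma$ by $\sigma_0$ changes $n\mathbb E[\Delta_r\chi(F,G)]$ by an amount whose absolute value is that of
$$n\,\mathbb E\Big[\chi(F,G)\,e(X,Y)\Big(\frac{X[r]}{F[r]}-\frac{X[r-1]}{F[r-1]}\Big)\Big].$$
On typical samples the last factor is $O(\eta)$. Also, $e(X,Y)\ne0$ requires $X_j=Y_j$ for some $j\in\{1,\dots,R\}$. As $X$ and $Y$ are independent, this has probability $O(1/d)$ by (F2). The change is therefore $o(1)$.

If $\pi$ is decisive, typical samples are decisive for large $d$, so (MJ) is needed only for decisive profiles. From now on $\sigma=\sigma_0$.

Passing from $X^-$ to $X^+$ lowers $h_{r-1}$ and $h_r$ by $1/n$ and leaves the other balances unchanged. These balances are multiples of $1/n$. So the class can change only on the event
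$$V=\bigcup_{b\in\mathcal B}V_b,\qquad \mathcal B=\{r-1,r\}\cap\{1,\dots,R-1\}.$$

**Step 2: moves within a class.** Outside $V$,
$$\Delta_r=\mathbf 1_{\{\kappa(X^-)=\kappa(Y)=r\}}\,\Delta',\qquad \Delta'=\operatorname{sgn}(X^+_r-Y_r)-\operatorname{sgn}(X^-_r-Y_r).$$
Given $Y_r$, the sum of $\Delta'$ over the $n$ possible values of $X_r^-$ telescopes. It is at most $2$, with equality if $0<Y_r<1$. Given $X_r^-$, at most $K+1$ values of $Y_r$ make $\Delta'$ nonzero. By (F2),
$$n\mathbb E[\Delta'\mid F]=O(1),\qquad n\mathbb E[\Delta'\mid G]=O(1).\tag{3}$$
Together with Lemma A.1, this proves $n\mathbb E\Delta_r=O(1)$.

Let $N$ be the set of profiles with $|h_b|\le2\eta$ for some $1\le b\le R-1$. Then $\pi(N)=O(\eta)$. If $F,G\notin N$ and the samples are typical, then $V$ does not occur, and each sample has the class of its distribution. By (3),
$$n\mathbb E\big[\mathbf 1_{V^c}\Delta_rF[a]h_a(G)\big]=s_{a,r}\iint\nu(x)\,\omega(y)\,k(x,y)\,dx\,dy+o(1),$$
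where $k(x,y)=n\mathbb E[\Delta'\mid F_r=x,\ G_r=y]$ is defined on $[0,1]^2$ by the two binomial laws.

By the preceding counts and (F2), $\int k(x,y)\,dx$ is at most $2$ and tends to $2$ for every $y\in(0,1)$. Likewise $\int k(x,y)\,dy=O(1)$ uniformly in $x$. Moreover $k=o(1)$ uniformly where $|x-y|>3\eta$, because $\Delta'\neq0$ then requires an atypical sample.

If $\nu$ is continuous, the double integral thus tends to $2\int\nu\omega$ by dominated convergence. The general case follows by approximating $\nu$ in $L^1$, since $\omega$ and $\int k\,dy$ are bounded. So the event $V^c$ contributes $s_{a,r}\Lambda_{a,r}+o(1)$ to $H_{a,r}$.

**Step 3: changes of class.** Let $b\in\mathcal B$, and consider typical samples in $V_b$, with $d$ large. The profiles $X^\pm$ are interior, so the other event in the union $V$ does not occur. We have $\kappa(X^-)=b$ and $\kappa(X^+)=b+1$.

Put $t=F_{b+1}$. Both $1-X^-_b=X^-_{b+1}$ and $X^+_{b+1}$ are within $\eta$ of $t$. Also $t<1/2$, because $1-2t=F[b]+h_b(F)$ and $|h_b(F)|\le2\eta$.

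Suppose that $1-G_b$ and $G_{b+1}$ are both more than $2\eta$ away from $t$. We claim that
$$\Delta_r=2\cdot\mathbf 1_{B_b(t)}(G).$$
Write $q=1-Y_b$ and $p=Y_{b+1}$.

- If $G\in B_b(t)$, then $p,q<t-\eta<1/2$. So $Y$ has class $b$ or $b+1$, and in either case $\gamma(X^-)<\gamma(Y)<\gamma(X^+)$.
- Otherwise $\max(p,q)>t+\eta$. If $Y$ has class $b$, then $q\ge p$ and $\gamma(Y)<\gamma(X^-)$. If it has class $b+1$, then $p>q$ and $\gamma(Y)>\gamma(X^+)$. In every other class, too, $\Delta_r=0$.

The excluded profiles $G$ have measure $O(\eta)$. The profile $G$ is independent of $(F,X^-)$, and $n\mathbb P(V_b)=O(1)$. Hence $V_b$ contributes to $H_{a,r}$ the amount
$$2n\,\mathbb E\big[\mathbf 1_{V_b}\,F[a]\,T(F_{b+1})\big]+o(1),\qquad T(t)=\int_{B_b(t)}h_a\,d\pi.\tag{4}$$

The function $T$ is $2L$-Lipschitz. On typical samples in $V_b$ we have $|h_b(F)|\le2\eta$. Since the support of $\pi$ is compact, $F_{b+1}$ is then within $o(1)$ of $\mathcal T_b$. If $\mathcal T_b$ is empty, there are no such samples for large $d$.

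For $t\in\mathcal T_b$, every $G\in B_b(t)$ has $G_b>1/2>G_{b+1}$. So $h_a(G)<0$ if $a<b$, and $h_a(G)>0$ if $a>b$. Since $b\in\{r-1,r\}$, this sign is $s_{a,r}$ in both cases. Thus for $b\ne a$, the product of $s_{a,r}$ and (4) is at least $-o(1)$.

The case $b=a$ requires $r\in\{a,a+1\}$. By Lemma A.1, the absolute value of (4) is then at most $C_0L\mu_a\iota_a+o(1)$. Adding the contribution of Step 2 gives (1). ∎

### B.3 Proof of Theorem 3.4

Put $w=1/(R+1)$. In this proof, constants depend only on $\varepsilon$. We have
$$F_r=\tfrac12-\int_0^{c_r-\theta}f=\tfrac12+f(0)(\theta-c_r)+O\big((\theta-c_r)^2\big).$$
Since $|c_r-\theta|\le1$, we get $F[0],F[R]\ge\varepsilon$, and $\varepsilon w\le F[a]\le w/\varepsilon$ for $1\le a\le R-1$. So the support is compact and interior, and $C_0$ does not depend on $R$. Given $f$, the derivative of each $F_r$ in $\theta$ lies in $[\varepsilon,1/\varepsilon]$. We may therefore take $L=\varepsilon^{-2}$.

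For $1\le b\le R-1$, let $z_b=c_b+w/2$. When $|\theta-z_b|\le w$,
$$h_b(F)=2f(0)(z_b-\theta)+O(w^2).\tag{5}$$

**The reward for honesty.** The event $E=\{|\theta-c_r|\le w/4\}$ has probability at least $\varepsilon w/2$. For small $w$, on $E$ we have $h_{r-1}\le-\varepsilon w/4$ and $h_r\ge\varepsilon w/4$. This follows from (5), and from $h_0\le-\varepsilon$ and $h_R\ge\varepsilon$ at the ends of the scale. In particular $F\in U_r$ on $E$, so $\pi_R$ is regular.

Let $\phi$ be the density of $F_r$ under the probability measure restricted to $E$. It is supported on an interval of length at most $w/(2\varepsilon)$. By Cauchy–Schwarz, $\int\phi^2\ge\varepsilon^3w/2$. For $1\le a\le R-1$ and $r\in\{a,a+1\}$, we have $\nu\ge\varepsilon w\phi$ and $\omega\ge\varepsilon w\phi/4$. Hence
$$\Lambda_{a,r}\ge\varepsilon^5w^3/4.$$

**The imbalance.** Fix $t<1/2$ and condition on $f$. If $F\in B_a(t)$, then $F_a>1/2>F_{a+1}$, so $x=\theta-z_a$ lies in $(-w/2,w/2)$. In that range,
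$$\max(1-F_a,F_{a+1})=\tfrac12-f(0)\big(\tfrac w2-|x|\big)+O(w^2).$$
The set of $x$ for which $F\in B_a(t)$ thus differs by a set of length $O(w^2)$ from the symmetric, possibly empty, interval
$$\big\{x:|x|\le \tfrac w2-(\tfrac12-t)/f(0)\big\}.$$
By (5), $h_a(F)\,g_f(\theta)=-2f(0)g_f(z_a)\,x+O(w^2)$. The main term is odd in $x$ and is $O(w)$. Its integral over the symmetric interval vanishes, and both error terms contribute $O(w^3)$.

Averaging over $f$ gives $\iota_a=O(w^3)$. So the left side of (2) is $O(w^4)$, which is less than $\varepsilon^5w^3/4$ for small $w$. ∎

## Appendix C. Section 4

A *cube* is a closed axis-parallel cube of interior profiles in the coordinates $(F_1,\dots,F_R)$. A *cubic prior* is a finite mixture of uniform laws on cubes. Fix a cubic prior $\pi_0$ made of one cube inside each $U_r$. Any cubic prior containing $\pi_0$ with positive weight is regular.

For an arbitrary ranking function, let $W(F,G)=\mathbb E[\sigma(X,Y)\mid F,G]$. Raising $F_j$ moves mass from grade $j-1$ to grade $j$. Differentiating the product measure, as in the Margulis–Russo formula, gives
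$$\partial W/\partial F_j=n\,\mathbb E[\Delta_j\mid F,G]\ge0.$$
For $F$ in a cube $Q$ of side $\ell$, let $D_j(F,G)\in[0,2]$ be the increase of $W(\cdot,G)$ along the segment of $Q$ through $F$ in direction $j$. If $F$ is uniform on $Q$, then
$$n\,\mathbb E[\Delta_j\mid G]=\ell^{-1}\,\mathbb E[D_j(F,G)\mid G]\le2/\ell.\tag{6}$$
Lemma 3.1 therefore applies to every ranking function and every regular cubic prior.

### C.1 Proof of Theorem 4.2

If (MJ) holds on decisive profiles, HR follows from the last sentence of Proposition 3.2 and the proof of Theorem 3.3.

For the converse, call a cube $Q\subset U_r$ *faulty* if its interior contains rational profiles $A$ and $B$ with $A_r>B_r$ and $A\preceq B$.

**Step 1: without a faulty cube, (MJ) holds on decisive profiles.** Let $A,B\in U_r$ be rational, with $A_r>B_r$. The set $U_r$ is open and convex. So the segment from $B$ to $A$ can be cut into equal pieces, each in the interior of a cube contained in $U_r$. Transitivity gives $A\succ B$.

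Now let $A\in U_{r'}$ and $B\in U_r$ be rational, with $r<r'$. Choose rationals $x\in(0,A_{r'})$ and $y\in(B_r,1)$. Let $A'$ put masses $1-x$ and $x$ on the grades $r'-1$ and $r'$. Let $B'$ put masses $1-y$ and $y$ on $r-1$ and $r$. Then $A'\ge B'$.

Mix both with the uniform distribution on grades, using the same small positive rational weight. We then have $A'\ge B'$, $A'\in U_{r'}$, $B'\in U_r$, $A'_{r'}<A_{r'}$ and $B'_r>B_r$. Hence $A\succ A'\succeq B'\succ B$.

**Step 2: in a faulty cube, the wrong thresholds have influence.** Let $Q\subset U_r$ be faulty, with side $\ell$ and profiles $A,B$ as in the definition. Draw $F$ and $G$ independently and uniformly from $Q$. Obtain $F'$ from $F$ by independently redrawing every coordinate except the $r$-th. The event
$$A\gg F,\qquad G\gg B,\qquad F'\gg G$$
has a probability $\beta>0$. Indeed it is open, and it holds when $F$ is slightly below $A$, $G$ is slightly above $B$, and the redrawn coordinates are near the top of $Q$.

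On this event, monotonicity, the relation $A\preceq B$ and the law of large numbers give $W(F,G)\to-1$ and $W(F',G)\to1$. Thus $\mathbb E|W(F',G)-W(F,G)|\ge\beta$ for large $d$.

Pass from $F$ to $F'$ one coordinate at a time. Every intermediate point is uniform on $Q$ and independent of $G$, so this expectation is at most $\sum_{j\ne r}\mathbb E D_j$. By (6), when $F$ and $G$ are uniform on $Q$,
$$\sum_{j\ne r}n\,\mathbb E\Delta_j\ge\beta/\ell.\tag{7}$$

**Step 3: a profitable lie.** For $j>r$, put $a_j=j-1$ and $\tau_j=1$. For $j<r$, put $a_j=j$ and $\tau_j=-1$. A voter with opinion $a_j$ crosses threshold $j$ by reporting $a_j+\tau_j$. There is $\delta>0$ such that
$$\tau_j\,F[a_j]\,h_{a_j}(G)\ge\delta\qquad\text{for all }F,G\in Q\text{ and }j\neq r.$$

Take the decisive prior $\pi=(1-\lambda)\,\mathrm{Unif}(Q)+\lambda\pi_0$. By (6) and (7), for large $d$,
$$\sum_{j\ne r}\tau_jH_{a_j,j}(n,n')\ge(1-\lambda)^2\delta\beta/\ell-C\lambda,$$
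where $C$ does not depend on $\lambda$ or $d$. Fix $\lambda>0$ so small that the right side is a positive constant $c_1$.

Consider any $d$-allocation, any candidate $J$ and any member $i$ of its jury. Summing over $I\ne J$, we find $j\ne r$ such that
$$\tau_j\sum_{I\ne J}H_{a_j,j}(d_J,d_I)\ge c_1(m-1)/R.$$
By Lemma 3.1(1), for large $d$ she strictly gains in expectation by reporting $a_j+\tau_j$ whenever her opinion of $J$ is $a_j$. So honest grading is not an equilibrium.

By Step 1, any failure of (MJ) on decisive profiles yields a faulty cube. This proves the theorem. ∎

### C.2 Proof of Theorem 4.3

By Theorem 4.2, we may assume that (MJ) holds on decisive profiles. Then $W(F,G)\to1$ whenever $F$ and $G$ are decisive and $\gamma(F)>\gamma(G)$, and $W(F,G)\to-1$ when the inequality is reversed.

Take small cubes $Q_0$ and $Q_1$ centered at interior profiles whose first two coordinates are $(0.85,0.05)$ and $(0.7,0.3)$. Then $Q_0\subset U_1$. Put
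$$\pi_1=\tfrac12\mathrm{Unif}(Q_1)+\tfrac12\pi_0,\qquad \pi=(1-\lambda)\,\mathrm{Unif}(Q_0)+\lambda\pi_1.$$
We split $H_{1,2}$ according to the components from which $F$ and $G$ are drawn.

- **$F$ is drawn from $Q_0$.** Its gauge $(1,F_1)$ does not depend on $F_2$. Almost surely $G$ is decisive and has a different gauge, so $D_2(F,G)\to0$. By (6) and dominated convergence, the contribution is $o(1)$.

- **$F$ is drawn from $\pi_1$ and $G$ from $Q_0$.** The integrand is nonnegative, since $h_1>0$ on $Q_0$. Almost every segment of $Q_1$ in direction $2$ starts in $U_1$, with a gauge below that of $G$, and ends in $U_2$. So $D_2(F,G)\to2$ almost everywhere on $Q_1\times Q_0$. By (6), the contribution is at least $c_2\lambda(1-\lambda)-o(1)$, with $c_2>0$ independent of $\lambda$.

- **Both are drawn from $\pi_1$.** By (6), the contribution is at least $-C\lambda^2$, with $C$ independent of $\lambda$.

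For a small fixed $\lambda$ and all large $d$, $H_{1,2}(n,n')$ is therefore bounded below by a positive constant. By Lemma 3.1(1), in every $d$-allocation a juror gains in expectation by giving a fixed candidate the grade $2$ whenever her opinion of it is $1$. ∎
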